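\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[paper=a4paper,top=2cm,left=2cm,right=2cm,bottom=3cm]{geometry}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[Thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Positive Semi-definite $3\times 3$ Biquadratic Polynomials\\ Have Quadratic Multipliers}
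\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 1893, Hilbert showed that a positive semi-definite (PSD) ternary sextic becomes a sum of squares (SOS) after multiplication by a suitable quadratic form. For biquadratic polynomials, the first size at which PSD and SOS differ is $3\times3$. In this paper, we prove the analogue of Hilbert's theorem for this size: for every PSD $3\times3$ biquadratic polynomial $f(\x,\y)$, there is a nonzero PSD quadratic form $q(\x)$ such that $q(\x)f(\x,\y)$ is SOS. The multiplier involves only one group of variables, and by Choi's example its degree is the least possible. Consequently, nonnegativity of a $3\times3$ biquadratic polynomial is equivalent to one semidefinite feasibility problem with blocks of orders $3$ and $18$. The theorem holds for every PSD Hermitian matrix of ternary forms whose diagonal entries have positive degrees adding up to six. For $3\times n$ biquadratic polynomials, the method gives a multiplier in two variables of degree at most $(n-1)(3n-4)/2$.
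\end{abstract}

\section{Introduction}

Hilbert's work of 1888 \cite{Hi88} identifies ternary sextics and quaternary quartics as the smallest cases in which a positive semi-definite (PSD) form may fail to be a sum of squares (SOS). Five years later, Hilbert \cite{Hi93} found what can be saved in the first case. If $p$ is a PSD ternary sextic, then $qp$ is SOS for some nonzero PSD quadratic form $q$. We call a nonzero SOS polynomial $q$ a \emph{multiplier} of $p$ if $qp$ is SOS. By Artin's solution of Hilbert's 17th problem, every PSD form has a multiplier, but its least degree is known in few cases. Blekherman, Smith and Velasco \cite{BSV19} obtained sharp bounds on curves, and together with Sinn \cite{BSSV24} they obtained bounds on surfaces. Pasechnik \cite{Pa15} showed that a PSD quaternary quartic has a multiplier of degree four, and asked whether degree two suffices. Quadratic multipliers for unstructured forms, including quaternary quartics, are the subject of the recent preprint \cite{QM26}.

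An $m\times n$ biquadratic polynomial has the form
\[
f(\x,\y)=\sum_{i,j=1}^m\sum_{k,l=1}^n a_{ijkl}x_ix_jy_ky_l=\y^\top A(\x)\y ,
\]
where $A(\x)$ is a real symmetric matrix of quadratic forms. Such a polynomial is PSD exactly when $\x\x^\top\mapsto A(\x)$ defines a positive linear map between spaces of symmetric matrices. For $m=n=3$, this is also the Legendre--Hadamard condition of three-dimensional elasticity. If $\min\{m,n\}=2$, then PSD implies SOS; see Calder\'on \cite{Ca73}. In 1975, Choi \cite{Ch75} gave an explicit $3\times3$ counterexample. The zeros and extreme rays of the $3\times3$ PSD cone were studied by Buckley and \v{S}ivic \cite{BS20} and by Blekherman, Rai\c{t}\u{a}, Shankar and Sinn \cite{BRSS22}.

Recently, Cui, Qi and Xu \cite{CQX25} rewrote an $m\times n$ biquadratic polynomial as a \emph{tripartite} quartic in $m+n-1$ variables, and so derived the $2\times2$ case from Hilbert's theorem of 1888. For \emph{degenerated} tripartite quartics, in which the flexible variable has no fourth power, they reduced nonnegativity to that of the coefficients and of a sextic discriminant. They asked whether such quartics are always SOS. Choi's example shows that they are not. This suggests asking whether Hilbert's theorem of 1893 also has a biquadratic counterpart.

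In this paper, we show that it does. The role of the discriminant is played by the ternary sextic $\det A(\x)$. Completing squares twice, in the manner of \cite{Pa15}, and applying Hilbert's theorem to $\det A(\x)$ gives a multiplier of degree eight. We prove that degree two is enough. To our knowledge, the least degree was not known before. The results on curves and surfaces do not apply directly, since $f$ lives on the fourfold $\PP^2\times\PP^2$.

In Section~\ref{sec2}, we state the main results and derive their consequences.

In Section~\ref{sec3}, we regard $A$ as a complex Hermitian matrix, even when it is real, and glue it to its own determinant along the curve $\det A=0$. This produces a positive definite Hermitian vector bundle on the plane, which is described by three Hermitian matrices of order at most four. Several ingredients are classical. The use of a curve without real points goes back to Hilbert \cite{Hi93} and Witt \cite{Wi34}. Adjoining the determinant and enlarging the lattice is in the spirit of Hanselka and Sinn's work \cite{HS19} on matrix polynomials in one variable. The relation between definite Hermitian forms in two variables and bundles on $\PP^2$ is due to Knus, Parimala and Sridharan \cite{KPS81}. The description of such bundles by monads is standard \cite{Do84,OSS80}.

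In Section~\ref{sec4}, we show that every such triple of Hermitian matrices yields a quadratic multiplier. The proof is an open and closed argument of the kind used in \cite{Hi88}, and it depends on the order being at most four. Section~\ref{sec5} contains some open questions.

\section{Biquadratic Polynomials and Quadratic Multipliers}\label{sec2}

From now on, $\x=(x_1,x_2,x_3)^\top$. Let $\z$ be the vector of the $18$ monomials $x_ix_jy_k$, where $1\le i\le j\le3$ and $1\le k\le 3$. Our main result is as follows.

\begin{Thm}\label{main}
Let $f$ be a $3\times3$ biquadratic polynomial. The following are equivalent.
\begin{enumerate}
\item[(i)] $f$ is PSD.
\item[(ii)] There is a nonzero PSD quadratic form $q(\x)$ such that $q(\x)f(\x,\y)$ is a sum of squares of forms of bidegree $(2,1)$.
\item[(iii)] There are real symmetric PSD matrices $Q$ and $M$, of orders $3$ and $18$, such that
\[
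\tr Q=1\quad\text{and}\quad (\x^\top Q\x)\,f(\x,\y)\equiv\z^\top M\z .
\]
\end{enumerate}
\end{Thm}

For a given $f$, the equations in (iii) are linear in $(Q,M)$. Thus (iii) is a semidefinite feasibility problem, and it is exact on the whole PSD cone, including its boundary.

We prove a more general statement. Let $d_1,\dots,d_n$ be positive integers. A \emph{Hermitian matrix polynomial of type $(d_1,\dots,d_n)$} is an $n\times n$ matrix $A$ whose entry $A_{ij}\in\C[\x]$ is homogeneous of degree $d_i+d_j$, and such that $A(\x)$ is Hermitian for real $\x$. We call $A$ PSD if $A(\x)\succeq0$ on $\R^3$. We call $A$ SOS if $A(\x)=B(\x)^*B(\x)$ on $\R^3$, for a complex matrix polynomial $B$ whose $j$th column is homogeneous of degree $d_j$.

\begin{Thm}\label{matrix}
Let $A$ be a PSD Hermitian matrix polynomial of type $(d_1,\dots,d_n)$, where $d_1+\dots+d_n=3$. Then there is a nonzero PSD real quadratic form $q(\x)$ such that $qA$ is SOS.
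\end{Thm}

Theorem~\ref{matrix} is proved in Sections~\ref{sec3} and \ref{sec4}.

\begin{proof}[Proof of Theorem~\ref{main}]
Suppose that $f=\y^\top A(\x)\y$ is PSD. Theorem~\ref{matrix}, for the type $(1,1,1)$, gives $qA=B^*B$. For real $\x$ and $\y$, we then have
\[
qf=\|(\re B)\y\|^2+\|(\im B)\y\|^2 .
\]
Hence (i) implies (ii). Statement (iii) is the Gram matrix form of (ii), with $q$ normalized. Finally, (ii) implies (i), because $q>0$ on a dense subset of $\R^3$.
\end{proof}

The type $(3)$ in Theorem~\ref{matrix} is Hilbert's theorem on sextics. The other two types give the following statements on quartics. We claim no novelty for the existence of a quadratic multiplier in (b); see \cite{QM26}.

\begin{Cor}\label{quartic}
\begin{enumerate}
\item[(a)] Let $h(x_1,x_2,y_1,y_2,z)$ be a PSD tripartite quartic, i.e., a PSD quartic form of degree at most two in $(x_1,x_2)$ and at most two in $(y_1,y_2)$. Then $h$ has a quadratic multiplier $q(x_1,x_2,z)$.
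\item[(b)] Every PSD quaternary quartic has a quadratic multiplier.
\end{enumerate}
\end{Cor}

\begin{proof}
(a) As in \cite{CQX25}, set $z=1$ and homogenize the two groups of variables separately. This gives a PSD $3\times3$ biquadratic polynomial $f$, and $h$ is recovered by setting $x_3=y_3=z$. Make this substitution in Theorem~\ref{main}(ii).

(b) As in \cite{Pa15}, choose orthonormal coordinates $(\x,z)$ in which the quartic $h$ attains its minimum $\mu$ on the unit sphere at $(\mathbf 0,1)$. Then $h-\mu z^4$ is PSD and vanishes at this point, so it equals $h_2(\x)z^2+2h_3(\x)z+h_4(\x)$. Apply Theorem~\ref{matrix} to the matrix $\left(\begin{smallmatrix}h_2&h_3\\h_3&h_4\end{smallmatrix}\right)$, which is PSD of type $(1,2)$.
\end{proof}

\begin{example}\label{choi}
The biquadratic polynomial
\[
F(\x,\y)=\sum_{\rm cyc}\left(x_1^2y_1^2+x_1^2y_2^2-2x_1x_2y_1y_2\right)
\]
is PSD but not SOS \cite{Ch75,CL77}. Here the sum runs over the cyclic shifts of the indices. So the degree of $q$ in Theorem~\ref{main} cannot be lowered. The term $x_2^2y_1^2$ is absent from $F$, so after renumbering the variables, $F$ gives a degenerated tripartite quartic which is not SOS. Let
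\[
u_1=x_1(x_1y_1-x_3y_3),\qquad v_1=x_1x_2y_2-x_3^2y_1,\qquad w_1=x_2x_3y_1,
\]
and define $u_i,v_i,w_i$ by cyclic shifts. Expanding both sides shows that
\[
(x_1^2+x_2^2+x_3^2)F=\sum_{\rm cyc}\left[\left(u_1-\tfrac12v_1\right)^2+\tfrac34v_1^2+\tfrac12(w_1-w_2)^2\right].
\]
\end{example}

The multiplier must depend on $f$, and some restriction on the size is necessary. Both facts follow from an argument of Reznick \cite{Re05}.

\begin{Prop}\label{large}
No quadratic form $q(\x)$ is a multiplier of all PSD $3\times3$ biquadratic polynomials. For some $n$, there is a PSD $3\times n$ biquadratic polynomial with no quadratic multiplier $q(\x)$.
\end{Prop}

\begin{proof}
Fix a PSD quadratic form $q\ne0$, and put $F_g(\x,\y)=F(g\x,\y)$ for $g\in GL_3(\R)$. Suppose that all $qF_g$ are SOS. Then all $q(g^{-1}\x)F$ are SOS. Let $g^{-1}$ tend to a matrix of rank one on whose range $q$ is nonzero. Since the SOS cone is closed, $\ell^2F$ is SOS for a linear form $\ell(\x)\neq0$. Each squared polynomial is divisible by $\ell$, so $F$ is SOS, a contradiction.

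Hence the open sets $\{q: qF_g\text{ is not SOS}\}$ cover the compact set of PSD quadratic forms of trace one. Take a finite subcover, given by $g_1,\dots,g_N$. With disjoint groups of variables $\y^{(i)}$, the polynomial $\sum_iF_{g_i}(\x,\y^{(i)})$ has no quadratic multiplier $q(\x)$.
\end{proof}

For arbitrary $n$, we have the following bound, which is proved in Section~\ref{sec3}. It gives degree zero for $n=2$, in agreement with \cite{Ca73}, and degree at most four for $n=3$.

\begin{Thm}\label{binary}
Let $f$ be a PSD $3\times n$ biquadratic polynomial, where $n\ge2$. Then there is a nonzero PSD binary form $p(x_1,x_2)$, of even degree at most $(n-1)(3n-4)/2$, such that $pf$ is SOS.
\end{Thm}

\section{PSD Matrix Polynomials and Hermitian Vector Bundles}\label{sec3}

Fix a type $(d_1,\dots,d_n)$, and let $d=d_1+\dots+d_n$. We call a Hermitian matrix polynomial $A$ of this type \emph{general} if $A(\x)\succ0$ for all real $\x\ne\mathbf 0$, and the real form $\Delta=\det A$ defines a smooth curve $C$ of degree $2d$ in the complex plane $\PP^2$.

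\begin{Lem}\label{general}
It suffices to prove Theorems~\ref{matrix} and \ref{binary} for general Hermitian matrix polynomials of the corresponding types.
\end{Lem}

\begin{proof}
Complex matrices of corank at least two have codimension four. By Bertini's theorem, a generic complex matrix with entries of degrees $d_i+d_j$ therefore has a smooth determinantal curve. The Hermitian matrix polynomials are a real form of this complex vector space, so smoothness holds on a dense subset of them. The positive definite ones form an open set. This set is dense among the PSD ones, as we see by adding $\varepsilon\diag(\|\x\|^{2d_i})$. Thus every PSD $A$ is a limit of general matrices $A_\nu$.

Suppose that $q_\nu A_\nu$ is SOS. In Theorem~\ref{binary}, we pass to a subsequence on which the degree of $q_\nu$ is constant. Normalize $q_\nu$ to have norm one, and take a convergent subsequence. The SOS cone is closed, so the limit is a multiplier of $A$. If $A$ is real, we split into real and imaginary parts as before.
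\end{proof}

A bar on a polynomial or a rational function means conjugation of its coefficients. We also use it for the conjugates of points, divisors and bundles. A \emph{Hermitian form} on a vector bundle $E$ over $\PP^2$ is a regular pairing $h:\overline E\otimes E\to\OO$ such that $h(s,s')=\overline{h(s',s)}$ for rational sections $s,s'$ of $E$. At a real point, it is a Hermitian form on the fiber. All Hermitian forms are conjugate linear in their first argument.

We use the following theorem of Witt \cite{Wi34}: \emph{if a smooth, projective, geometrically irreducible real curve has no real points, then every real rational function on it is a sum of two squares of real rational functions.}

\begin{Prop}\label{glue}
Let $A$ be general. There are a vector bundle $E$ of rank $n+1$ on $\PP^2$, a Hermitian form $h$ on $E$, and sections $s_j\in H^0(E(d_j))$ with the following properties. The form $h$ is nondegenerate everywhere and positive definite at real points, $h(s_i,s_j)=A_{ij}$, $c_1(E)=0$, and
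\begin{equation}\label{c2}
c_2(E)\le n+2d^2-6d+3-\binom{d-1}{2}.
\end{equation}
\end{Prop}

\begin{proof}
The curve $C$ has genus $g=(2d-1)(d-1)$ and has no real points. On the bundle
\[
\M=\OO(-d_1)\oplus\dots\oplus\OO(-d_n)\oplus\OO(-d),
\]
consider the Hermitian form $h$ with matrix $\diag(A,\Delta)$. We will enlarge $\M$ along $C$.

\emph{Step 1: a kernel vector with few poles.} Since $C$ is smooth and $\partial_i\Delta=\tr(\adj A\cdot\partial_iA)$, the matrix $\adj A$ has rank one at every point of $C$. Its columns span a line subbundle $\eta$ of $\bigoplus_i\OO_C(d-d_i)$, namely the kernel of $A$. Let $w$ be a nonzero rational section of $\eta$. As $\adj A$ is Hermitian, we have $\adj A=\varphi\, w\bar w^\top$ on $C$, where $\varphi$ is a nonzero real rational function. By Witt's theorem, $-\varphi=\theta\bar\theta$ for a complex rational function $\theta$. Replacing $w$ by $\theta w$, we obtain
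\begin{equation}\label{adj}
\adj A=-w\bar w^\top\quad\text{on }C .
\end{equation}
The left side has neither zeros nor poles. Hence $\dv w+\overline{\dv w}=0$, and $\dv w=\overline{D_0}-D_0$, where $D_0$ is the divisor of poles of $w$.

Add to $D_0$ an integer multiple of $p+\bar p$, where $p\in C$. In this way we get a divisor $D_1$ of degree $g$ or $g+1$ with $\dv w=\overline{D_1}-D_1$. By the Riemann--Roch theorem, $D_2=D_1+\dv\psi$ is effective for some rational function $\psi\neq0$. Replace $w$ by $w\bar\psi/\psi$. This preserves \eqref{adj}, and now $\dv w=\overline{D_2}-D_2$. Thus the divisor $D$ of poles of $w$ satisfies
\begin{equation}\label{poles}
\deg D\le g+1 .
\end{equation}

\emph{Step 2: the bundle.} The vector $v=(w,1)$ is a rational section of $\M(d)|_C$. It has no zeros, and its divisor of poles is $D$. So it spans a line subbundle $\LL\subset\M|_C$ of degree $-2d^2-\deg D$. Let $E$ be the sheaf of rational sections of $\M$ which have at most a simple pole along $C$, with polar part in $\LL$. This elementary modification of $\M$ is locally free, and there is an exact sequence
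\begin{equation}\label{seq}
0\longrightarrow\M\longrightarrow E\longrightarrow\LL(2d)\longrightarrow0 .
\end{equation}
In particular, $c_1(E)=-2d+2d=0$.

\emph{Step 3: the form.} We claim that $h$ is regular on $E$. A rational section of a vector bundle on $\PP^2$ is regular if it is regular in codimension one. So it is enough to work over the local ring $R$ of $\PP^2$ at the generic point of $C$. Set $x_3=1$. Then $R$ is a discrete valuation ring, stable under conjugation, with uniformizer $\Delta$. Lift $w$ to a vector in $R^n$. The stalk of $E$ is $R^{n+1}+R\,v/\Delta$.

Both $Aw$ and $\bar w^\top A$ vanish modulo $\Delta$. Hence $v/\Delta$ pairs regularly with $R^{n+1}$. By \eqref{adj}, $\adj A=-w\bar w^\top+\Delta S$ for a matrix $S$ over $R$. Substituting this in the identity $(\adj A)A(\adj A)=\Delta\adj A$ gives
\[
(\bar w^\top Aw)\,w\bar w^\top\equiv-\Delta\, w\bar w^\top\pmod{\Delta^2}.
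\]
Some entry of $w\bar w^\top$ is a unit of $R$. Therefore
\[
h(v,v)=\bar w^\top Aw+\Delta\equiv0\pmod{\Delta^2},
\]
which proves the claim.

Since $c_1(E)=0$, the determinant of $h$ on $E$ is a section of $\OO$. It is nonzero off $C$, so it is a nonzero constant, and $h$ is nondegenerate everywhere. At real points $E=\M$, so $h$ is positive definite there. The first $n$ summands of $\M$ give the sections $s_j$.

\emph{Step 4: the second Chern class.} On $C$, we have
\[
\chi(\LL(2d))=2d^2-\deg D+1-g=3d-\deg D.
\]
Also $\chi(\OO(-e))=\binom{e-1}{2}\ge0$ for $e\ge1$, so $\chi(\M)\ge\binom{d-1}{2}$. The Riemann--Roch theorem on $\PP^2$ gives $\chi(E)=n+1-c_2(E)$. By \eqref{seq} and \eqref{poles},
\[
c_2(E)\le n+1-\binom{d-1}{2}-3d+g+1,
\]
which is \eqref{c2}.
\end{proof}

We now turn $E$ into linear algebra. We use two standard facts; see \cite{Do84} and \cite[Chapter II, \S\S3--4]{OSS80}. First, a bundle of rank $r$ on $\PP^2$ which is trivial on some line, and has $c_2=k$, is the cohomology $\ker\beta/\operatorname{im}\alpha$ of a \emph{monad}
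\begin{equation}\label{monad}
H\otimes\OO(-1)\xrightarrow{\ \alpha\ }K\otimes\OO\xrightarrow{\ \beta\ }H'\otimes\OO(1).
\end{equation}
Here $H$, $K$, $H'$ are complex vector spaces of dimensions $k$, $2k+r$, $k$, we have $\beta\alpha=0$, and at every point $\alpha$ is injective and $\beta$ is surjective. Second, an isomorphism between the cohomology bundles of two such monads is induced by a unique isomorphism of the monads.

\begin{Prop}\label{linear}
Let $A$ be general, and let $k=c_2(E)$ and $H=\C^k$. There are a complex vector space $K$ with a nondegenerate Hermitian form $\langle\cdot,\cdot\rangle$, linear maps $\alpha(\x)=\sum_ix_i\alpha_i:H\to K$, and $K$-valued forms $s_j(\x)$ of degrees $d_j$, such that:
\begin{enumerate}
\item[(a)] the form on $K$ has exactly $k$ negative eigenvalues;
\item[(b)] $\alpha(\x)$ is injective for all complex $\x\ne\mathbf 0$, and $\alpha(\x)^*\alpha(\x)=0$ for real $\x$;
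\item[(c)] $\alpha(\x)^*s_j(\x)=0$ and $\langle s_i(\x),s_j(\x)\rangle=A_{ij}(\x)$ for real $\x$.
\end{enumerate}
Here adjoints refer to $\langle\cdot,\cdot\rangle$ on $K$ and to the standard inner product on $H$.
\end{Prop}

\begin{proof}
On a real line, $E$ splits as $\bigoplus_i\OO(e_i)$, where $\sum_ie_i=0$. If some $e_i>0$, there is a nonzero section $s$ over the line which vanishes at a real point. The function $h(s,s)$ is regular on the line, so it is identically zero. By positivity, $s$ vanishes at every real point of the line, a contradiction. Thus $E$ is trivial on real lines, and it has a monad \eqref{monad}.

The conjugate dual of this monad has the same shape, and its cohomology is $\overline E^\vee$. The isomorphism $h:E\to\overline E^\vee$ lifts uniquely to the monads. Since $h$ equals its own adjoint, so does the lift. Its middle component is thus a nondegenerate Hermitian form on $K$, and its last component identifies $\beta$ with $\alpha^*$. This gives (b).

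At a real point, the fiber of $E$ is $(\alpha(\x)H)^\perp/\alpha(\x)H$, and the induced form is $h$. As $h$ is positive definite, (a) follows. Finally, $H^1(\OO(d_j-1))=0$, so $s_j$ lifts to a section of $(\ker\beta)(d_j)$. This gives (c).
\end{proof}

By (a) and (b), for real $\x\ne\mathbf 0$,
\begin{equation}\label{null}
v\perp\alpha(\x)H\ \text{ and }\ \langle v,v\rangle=0\quad\Longrightarrow\quad v\in\alpha(\x)H .
\end{equation}
Also, (b) says that $\alpha_i^*\alpha_j=-\alpha_j^*\alpha_i$. Hence there are Hermitian $k\times k$ matrices $X_1,X_2,X_3$ with
\begin{equation}\label{X}
\alpha_i^*\alpha_j=-\ii\sum_c\epsilon_{ijc}X_c ,
\end{equation}
where $\ii=\sqrt{-1}$ and $\epsilon_{ijc}$ is the alternating symbol. For any triple $X=(X_1,X_2,X_3)$ of Hermitian $k\times k$ matrices, we write $X(l)=\sum_cl_cX_c$, and we define a Hermitian form on $H^3$ by
\begin{equation}\label{Omega}
\Omega_X(t)=-\ii\sum_{i,j,c}\epsilon_{ijc}\,t_i^*X_ct_j
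=2\im\left(t_2^*X_1t_3+t_3^*X_2t_1+t_1^*X_3t_2\right).
\end{equation}
We call $X$ \emph{admissible} if $X(l)$ is nonsingular for all real $l\neq\mathbf 0$, and $\Omega_X$ has at most $k$ negative eigenvalues.

\begin{Lem}\label{adm}
The triple defined by \eqref{X} is admissible, and $k$ is even. Furthermore, if $K_0=\sum_i\alpha_iH$, then $K=K_0\oplus K_0^\perp$, and the form is positive definite on $K_0^\perp$.
\end{Lem}

\begin{proof}
Write $l=\x\times\x'$ with $\x,\x'$ real and independent. Put $\alpha=\alpha(\x)$ and $\alpha'=\alpha(\x')$. Then $\alpha^*\alpha'=-\alpha'^*\alpha=-\ii X(l)$. Let $t\in\ker X(l)$. The vector $\alpha't$ is isotropic and orthogonal to $\alpha H$. By \eqref{null}, $\alpha't=\alpha t'$ for a unique $t'$. Since $\alpha'^*\alpha t'=\alpha'^*\alpha't=0$, we have $t'\in\ker X(l)$. If $\ker X(l)\ne0$, the linear map $t\mapsto t'$ has an eigenvector $t$, with an eigenvalue $\lambda\in\C$. Then $\alpha(\x'-\lambda\x)t=0$, contrary to (b).

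So $X(l)$ is nonsingular. The real form $\det X(l)$ has degree $k$ and no nontrivial real zero, so $k$ is even. Next, $\Omega_X(t)=\langle\sum_i\alpha_it_i,\sum_i\alpha_it_i\rangle$, so $X$ is admissible by (a).

Finally, $K_0^\perp$ lies in $(\alpha_1H)^\perp$, on which the form is PSD. If $v\in K_0^\perp$ is isotropic, then $v=\alpha_1t$ by \eqref{null}. From $\alpha_2^*v=0$ we get $X_3t=0$, and hence $v=0$. Thus the form is positive definite on $K_0^\perp$, and the decomposition follows.
\end{proof}

If $d=3$, then $n\le3$, and \eqref{c2} gives $k\le n+2\le5$. Since $k$ is even, we conclude that
\begin{equation}\label{four}
d=3\quad\Longrightarrow\quad k\in\{0,2,4\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{binary}]
Let $A$ be general of type $(1,\dots,1)$. Then $d=n$, and \eqref{c2} reads $k\le(n-1)(3n-4)/2$. If $k=0$, the form on $K$ is positive definite, and $A$ is SOS by Proposition~\ref{linear}(c). Assume that $k>0$.

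For real $(x_1,x_2)\ne(0,0)$, put $\alpha'=x_1\alpha_1+x_2\alpha_2$ and
\[
N=\alpha_3^*\alpha'=-\ii(x_1X_2-x_2X_1).
\]
The matrix $N$ is skew-Hermitian and nonsingular. So the form on $\alpha'H\oplus\alpha_3H$ has $k$ positive and $k$ negative eigenvalues, and it is positive definite on the orthogonal complement. The component of $v\in K$ in this complement has squared length
\[
\Pi(v)=\langle v,v\rangle-2\re\left[(\alpha'^*v)^*N^{-1}\alpha_3^*v\right]\ge0 .
\]
Choose the sign so that $p=\pm\det(x_1X_2-x_2X_1)$ is positive. Then $p\Pi$ is a PSD Hermitian matrix of binary forms of degree $k$. By the matrix Fej\'er--Riesz theorem, every such matrix equals $B^*B$ for a matrix $B$ of binary forms of degree $k/2$; see, e.g., \cite{HS19}.

Now take $v=\sum_jy_js_j(\x)$ with $\y\in\C^n$. By Proposition~\ref{linear}(c), $\alpha'^*v=-x_3\alpha_3^*v$. As $N^{-1}$ is skew-Hermitian, the second term of $\Pi(v)$ vanishes. Hence $p\,\y^*A\y=\|B\sum_jy_js_j\|^2$, i.e., $pA$ is SOS. Lemma~\ref{general} finishes the proof.
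\end{proof}

\section{\boldmath Triples of $4\times4$ Hermitian Matrices}\label{sec4}

Let $X$ be a triple of Hermitian $k\times k$ matrices with $X_3$ nonsingular. The space
\[
W_X=\{u\in H^3: X_1u_1+X_2u_2+X_3u_3=0\}
\]
has dimension $2k$ and depends continuously on $X$. For a real symmetric $3\times3$ matrix $Q$, we define a Hermitian form \emph{on $W_X$} by
\[
G_{X,Q}(u)=-\ii\sum_{a,b,i,j}Q_{ab}\,\epsilon_{aij}\,u_i^*X_bu_j .
\]
Thus $G_{X,I}$ is the restriction of $\Omega_X$ to $W_X$. A real $3\times 3$ matrix $g$ acts on triples by $(gX)_a=\sum_bg_{ab}X_b$, and similarly on $H^3$. If $\det g=1$, the rule $g\x\times g\x'=g^{-\top}(\x\times\x')$ gives
\begin{equation}\label{cov}
\Omega_{gX}(gt)=\Omega_X(t),\qquad W_{gX}=g^{-\top}W_X,\qquad G_{gX,Q}(g^{-\top}u)=G_{X,g^\top Qg}(u).
\end{equation}

The next identity is the source of the multiplier.

\begin{Lem}\label{identity}
Let $\x\in\R^3$ and $t\in H^3$, and suppose that $u=\x\times t$ lies in $W_X$. Then
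\[
G_{X,Q}(u)=(\x^\top Q\x)\,\Omega_X(t).
\]
\end{Lem}

\begin{proof}
By homogeneity and by \eqref{cov} with $g\in SO(3)$, we may assume that $\x=(0,0,1)^\top$. Then $u=(-t_2,t_1,0)$, and the hypothesis is $X_1t_2=X_2t_1$. We have
\[
G_{X,Q}(u)=2\sum_bQ_{3b}\im(t_1^*X_bt_2).
\]
The numbers $t_1^*X_1t_2=t_1^*X_2t_1$ and $t_1^*X_2t_2=t_2^*X_1t_2$ are real, so only $b=3$ contributes. In \eqref{Omega}, the term $t_3^*X_2t_1=t_3^*X_1t_2$ is the conjugate of $t_2^*X_1t_3$. Hence $\Omega_X(t)=2\im(t_1^*X_3t_2)$, and the identity follows.
\end{proof}

\begin{Thm}\label{triple}
Let $X$ be an admissible triple with $k\in\{2,4\}$. Then there is a real matrix $Q\succeq0$, $Q\ne0$, such that $G_{X,Q}$ is PSD.
\end{Thm}

\begin{proof}[Proof of Theorem~\ref{matrix}, assuming Theorem~\ref{triple}]
By Lemma~\ref{general}, we may assume that $A$ is general. If $k=0$, then $A$ itself is SOS. Otherwise, by Lemma~\ref{adm} and \eqref{four}, Theorem~\ref{triple} gives a matrix $Q$. Put $q(\x)=\x^\top Q\x$.

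For $\y\in\C^n$, use Lemma~\ref{adm} and a fixed linear right inverse of $H^3\to K_0$ to write
\[
\sum_jy_js_j(\x)=\sum_i\alpha_it_i(\x,\y)+s'(\x,\y),\qquad s'(\x,\y)\in K_0^\perp .
\]
Here $t$ and $s'$ are linear in $\y$, and the coefficient of $y_j$ is homogeneous of degree $d_j$ in $\x$. Let $\x$ be real, and apply $\alpha(\x)^*$. By Proposition~\ref{linear}(c) and \eqref{X}, we get $\x\times t\in W_X$. Also, $\y^*A(\x)\y=\Omega_X(t)+\langle s',s'\rangle$. By Lemma~\ref{identity},
\[
q(\x)\,\y^*A(\x)\y=G_{X,Q}\big(\x\times t(\x,\y)\big)+q(\x)\,\langle s'(\x,\y),s'(\x,\y)\rangle .
\]
The form $G_{X,Q}$ on $W_X$ and the form $\langle\cdot,\cdot\rangle$ on $K_0^\perp$ are PSD and do not depend on $\x$, and $q$ is a sum of squares of linear forms. Thus the right side equals $\|B(\x)\y\|^2$ for a matrix polynomial $B$ whose $j$th column has degree $d_j+1$.
\end{proof}

It remains to prove Theorem~\ref{triple}. Let $\mathcal P$ be the open set of triples of Hermitian $4\times4$ matrices for which $\Omega_X$ has eight positive and four negative eigenvalues. Let $\mathcal G$ be the set of $X\in\mathcal P$ such that $G_{X,Q}$ is positive definite for some $Q\succ0$. Then $\mathcal G$ is open. By \eqref{cov}, both sets are invariant under $SL_3(\R)$.

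We will show that $\mathcal G$ is dense in $\mathcal P$. At a limit of points of $\mathcal G$, the form $G_{X,Q}$ is PSD for some nonzero $Q\succeq0$. In Section~\ref{sec4.1}, we show that $\mathcal P$ is connected and $\mathcal G$ is nonempty. In Sections~\ref{sec4.2} and \ref{sec4.3}, we study such limits in two cases: I. $Q$ is positive definite; II. $Q$ is singular.

\subsection{Inertia and Connectedness}\label{sec4.1}

Let $\sigma_0=I_2$, and let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices, so that $\sigma_a\sigma_b=\delta_{ab}\sigma_0+\ii\sum_c\epsilon_{abc}\sigma_c$ for $a,b\ge1$. Define a Hermitian matrix on $H\otimes\C^2$ by
\[
D_X=X_1\otimes\sigma_1+X_2\otimes\sigma_2+X_3\otimes\sigma_3 .
\]

\begin{Lem}\label{inertia}
Suppose that $X_3$ is nonsingular.
\begin{enumerate}
\item[(a)] If $D_X$ has $p$ positive and $p'$ negative eigenvalues, then $G_{X,I}$ has $2p-k$ positive and $2p'-k$ negative eigenvalues.
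\item[(b)] $\Omega_X$ is congruent to $\diag(I_k,-I_k,P_X)$, where
\[
P_X=\ii\left(X_1X_3^{-1}X_2-X_2X_3^{-1}X_1\right).
\]
\end{enumerate}
\end{Lem}

\begin{proof}
(a) Every $2k\times2$ matrix can be written uniquely as $\Psi=\sum_{\mu=0}^3u_\mu\otimes\sigma_\mu$ with $u_\mu\in H$. The form $\tr(\Psi^*D_X\Psi)$ has $2p$ positive and $2p'$ negative eigenvalues. Since $\tr(\sigma_i\sigma_c\sigma_j)=-2\ii\epsilon_{ijc}$, we have
\[
\tfrac12\tr(\Psi^*D_X\Psi)=\Omega_X(u_1,u_2,u_3)+2\re\Big(u_0^*\sum_cX_cu_c\Big).
\]
Choose a complement of $W_X$ in $H^3$, and use $v=\sum_cX_cu_c$ as the coordinate on it. A shift of $u_0$ absorbs all the terms of $\Omega_X$ which involve $v$. The form becomes the direct sum of $G_{X,I}$ and $2\re(u_0^*v)$. The latter has $k$ positive and $k$ negative eigenvalues.

(b) The block of $\Omega_X$ in $(t_1,t_2)$ is $2\im(t_1^*X_3t_2)$. It has $k$ positive and $k$ negative eigenvalues, and its Schur complement is $P_X$.
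\end{proof}

For $X\in\mathcal P$, we will repeatedly use the fact that
\begin{equation}\label{small}
\text{every subspace of $H^3=\C^{12}$ on which $\Omega_X\le0$ has dimension at most four.}
\end{equation}

\begin{Lem}\label{connected}
Every $X\in\mathcal P$ is admissible, and every admissible triple with $k=4$ lies in the closure of $\mathcal P$. The set $\mathcal P$ is connected, and $\mathcal G$ is nonempty.
\end{Lem}

\begin{proof}
Let $X\in\mathcal P$. If $X_3v=0$ with $v\ne0$, then $\Omega_X$ vanishes on $H\oplus\C v\oplus0$, contrary to \eqref{small}. So $X_3$ is nonsingular. By $SL_3(\R)$-invariance, $X$ is admissible. By Lemma~\ref{inertia}(b), $\mathcal P$ is the set of triples with $X_3$ nonsingular and $P_X\succ0$.

Next, let $X$ be admissible. Then $P_X\succeq0$, and $T=X_3^{-1}X_1$ has no real eigenvalue. There is a Hermitian matrix $Y$ with $\ii(T^*Y-YT)\succ0$. Indeed, this property is invariant under similarity of $T$. After a similarity, $T$ is as close as we wish to the diagonal matrix $\Lambda$ of its eigenvalues, and then $Y=\im\Lambda$ works. Replacing $X_2$ by $X_2+\varepsilon Y$ adds $\varepsilon\ii(T^*Y-YT)$ to $P_X$. Hence $X$ is a limit of points of $\mathcal P$.

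For the triple $\sigma=(\sigma_1,\sigma_2,\sigma_3)$, we have $P_\sigma=2I_2$, and $D_\sigma$ has eigenvalues $1,1,1,-3$. By Lemma~\ref{inertia}, the block diagonal triple $X^0=\sigma\oplus\sigma$ lies in $\mathcal G$.

We now join an arbitrary $X\in\mathcal P$ to $X^0$. After a small perturbation, $T$ has four distinct eigenvalues. They are the roots of the real polynomial $\det(X_1-\lambda X_3)$, so they form two conjugate pairs. Eigenvectors $v,v'$ with eigenvalues $\lambda,\lambda'$ satisfy $(\lambda'-\bar\lambda)v^*X_3v'=0$. Thus $X_1$ and $X_3$ are block diagonal, with two blocks of order two, in a suitable basis. As $GL_4(\C)$ is connected, we may pass to this basis.

Put $S=\diag(I_2,-I_2)$. Replacing $X_2$ by $SX_2S$ replaces $P_X$ by $SP_XS$. Since $P_X$ is linear in $X_2$, the segment from $X_2$ to $(X_2+SX_2S)/2$ stays in $\mathcal P$. So we may assume that all three matrices are block diagonal.

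Let $Y=(Y_1,Y_2,Y_3)$ be one of the two blocks. The matrices $Y(l)$, for real $l\ne\mathbf 0$, are nonsingular and have constant inertia. Since $Y(-l)=-Y(l)$, they have negative determinant. On Hermitian $2\times2$ matrices, the determinant is a quadratic form of signature $(1,3)$. The orthogonal complement of the span of the $Y_c$ is therefore spanned by a positive definite matrix, which a congruence turns into $I_2$. The $Y_c$ are then traceless, so $Y=g\sigma$ with $g\in GL_3(\R)$. We have $\det g>0$. Otherwise, by \eqref{cov}, $\Omega_Y$ would be congruent to $-\Omega_\sigma$, contrary to $P_Y\succ0$. The group of such $g$ is connected, so each block can be joined to $\sigma$.
\end{proof}

\subsection{Case I: A Positive Definite Multiplier}\label{sec4.2}

The following lemma is the central step, and it uses $k=4$ in an essential way.

\begin{Lem}\label{definite}
Let $X\in\mathcal P$. If $G_{X,Q}$ is PSD for some $Q\succ0$, then $X\in\mathcal G$.
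\end{Lem}

\begin{proof}
By \eqref{cov} and scaling, we may assume that $Q=I$. By Lemma~\ref{inertia}(a), $D_X$ has exactly two negative eigenvalues. Let $Z=\ker D_X$. If $Z=0$, then $G_{X,I}$ is positive definite, and we are done. Otherwise, for $1\le b\le3$ and $0\le\mu\le3$, let $\Gamma_{b\mu}$ be the Hermitian form on $Z$ obtained by restricting $X_b\otimes\sigma_\mu$.

Suppose that $\sum_{b,c=1}^3\delta_{cb}\Gamma_{bc}$ is positive definite for some real $3\times3$ matrix $\delta$. For small $\varepsilon>0$, the matrix
\[
D_{(I+\varepsilon\delta)X}=D_X+\varepsilon\sum_{b,c=1}^3\delta_{cb}\,X_b\otimes\sigma_c
\]
then has six positive eigenvalues. Rescale $I+\varepsilon\delta$ to a matrix $g$ of determinant one. By Lemma~\ref{inertia}(a), $G_{gX,I}$ is positive definite. Hence $X\in\mathcal G$.

So assume that no such $\delta$ exists. We will reach a contradiction. By separation, there is a nonzero PSD operator $\rho$ on $Z$ with
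\begin{equation}\label{rho}
\tr(\rho\,\Gamma_{bc})=0\qquad(1\le b,c\le3).
\end{equation}

\emph{Step 1: we may take $\rho$ of rank at most two.} The matrices $D_X$ and $(I\otimes\sigma_a)D_X$ vanish on $Z$. Therefore
\[
\sum_b\Gamma_{bb}=0,\qquad \Gamma_{a0}+\ii\sum_{b,c}\epsilon_{abc}\Gamma_{bc}=0 .
\]
Taking the Hermitian and skew-Hermitian parts of the second equation, we obtain
\begin{equation}\label{sym}
\Gamma_{a0}=0,\qquad\Gamma_{bc}=\Gamma_{cb}.
\end{equation}
So \eqref{rho} consists of at most five independent real equations. Choose $\rho$ of minimum rank $r$. The Hermitian operators on the range of $\rho$ form a real space of dimension $r^2$. If $r^2-5\ge2$, one of them satisfies \eqref{rho} and is not proportional to $\rho$. Adding a suitable multiple of it to $\rho$ gives a nonzero PSD solution of smaller rank. Hence $r\le2$.

Write $\rho=\sum_{j=1}^r\psi_j\psi_j^*$, with independent vectors
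\[
\psi_j=v_{j1}\otimes e_1+v_{j2}\otimes e_2\in Z .
\]
Let $V$ be the $4\times2r$ matrix with columns $v_{j1},v_{j2}$, and let $H_0\subset H$ be its range. Put $\widetilde X_b=V^*X_bV$, and let $\gamma_{b\mu}$ be the $r\times r$ matrix of $\Gamma_{b\mu}$ on the vectors $\psi_j$. Expanding in Pauli matrices and using \eqref{sym}, we get
\begin{equation}\label{pull}
\widetilde X_b=\frac12\sum_{\mu=0}^3\gamma_{b\mu}\otimes\bar\sigma_\mu=\frac12\sum_{c=1}^3\gamma_{bc}\otimes\bar\sigma_c .
\end{equation}
By \eqref{rho}, each $\gamma_{bc}$ is traceless. The form $\Omega_{\widetilde X}$ is the pullback of $\Omega_X|_{H_0^3}$ under a surjective linear map. So these two forms have the same number of positive eigenvalues, and the same number of negative ones.

\emph{Step 2: $Z$ contains a nonzero vector $v\otimes\chi$.} If $r=1$, then all $\gamma_{bc}$ are zero. By \eqref{pull}, $\Omega_X$ vanishes on $H_0^3$. By \eqref{small}, $\dim H_0\le1$, so $\psi_1$ has the required form.

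Let $r=2$. A traceless Hermitian $2\times2$ matrix $\gamma$ satisfies $\sigma_2\bar\gamma\sigma_2=-\gamma$. Apply this to both factors in \eqref{pull}. With $U=\sigma_2\otimes\sigma_2$, we get
\[
U\,\overline{\widetilde X_b}\,U=\widetilde X_b\qquad(b=1,2,3).
\]
The blocks of the matrix of $\Omega_{\widetilde X}$ are $-\ii\sum_c\epsilon_{ijc}\widetilde X_c$. Hence its complex conjugate is unitarily equivalent to its negative. It follows that $\Omega_X|_{H_0^3}$ has equally many positive and negative eigenvalues. In particular, it is nonpositive on a subspace of dimension at least $\frac32\dim H_0$. By \eqref{small}, $\dim H_0\le2$. Now $\psi_1,\psi_2$ span a two-dimensional subspace of $H_0\otimes\C^2$. Every two-dimensional space of complex $2\times2$ matrices contains a nonzero singular matrix. So this subspace contains a nonzero vector $v\otimes\chi$.

\emph{Step 3: the contradiction.} We have $\sum_cX_cv\otimes\sigma_c\chi=0$. Applying $\chi^*$ to the second factor gives $X(l)v=0$, where $l_c=\chi^*\sigma_c\chi$. The vector $l$ is real, and $\|l\|=\|\chi\|^2\neq0$. This is impossible, because $X$ is admissible by Lemma~\ref{connected}.
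\end{proof}

\subsection{Case II: A Singular Multiplier}\label{sec4.3}

Let $\mathcal Z$ be the set of triples of Hermitian $4\times4$ matrices such that $X(l)$ has rank at most two at some nonreal point $l\in\PP^2$. This set is semialgebraic and invariant under $SL_3(\R)$.

\begin{Lem}\label{singular}
The set $\mathcal Z$ has real codimension at least four. If $X\in\mathcal P$, and $G_{X,Q}$ is PSD for a nonzero singular matrix $Q\succeq0$, then $X\in\mathcal Z$.
\end{Lem}

\begin{proof}
Fix a nonreal point $l$. The vectors $\re l$ and $\im l$ are independent, so $X\mapsto X(l)$ is a real linear map onto the space of all complex $4\times4$ matrices. The matrices of rank at most two have real codimension eight in this space. As $l$ depends on four real parameters, the first statement follows.

For the second statement, we may assume by \eqref{cov} and scaling that $Q=\diag(1,\tau,0)$ with $\tau\in\{0,1\}$. Then
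\[
G_{X,Q}(u)=2\im\left[u_3^*(\tau X_2u_1-X_1u_2)\right].
\]
Put $T=X_1^{-1}X_2$. For every $v\in H$, the vector $u=(-Tv,v,0)$ lies in $W_X$, and $G_{X,Q}(u)=0$. Since the form is PSD, $u$ lies in its kernel. Pairing $u$ with an arbitrary $u'\in W_X$ gives
\[
(u_3')^*\left(\tau X_2Tv+X_1v\right)=0 .
\]
As $X_1$ is nonsingular, $u_3'$ can be any vector of $H$. Hence $\tau T^2=-I$. Thus $\tau=1$, and $T$ is diagonalizable with eigenvalues in $\{\ii,-\ii\}$. One of its eigenspaces has dimension at least two. So one of the matrices $X_2\mp\ii X_1$ has rank at most two.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{triple}]
We first make an observation. Suppose that $X^{(\nu)}\in\mathcal G$ converge to an admissible triple $X$. Normalize the corresponding matrices $Q^{(\nu)}$ to have trace one, and pass to a subsequence converging to $Q$. Since $W_{X^{(\nu)}}$ converges to $W_X$, we get
\begin{equation}\label{limit}
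Q\succeq0,\qquad\tr Q=1,\qquad G_{X,Q}\text{ is PSD}.
\end{equation}

Let $\mathcal P'=\mathcal P\setminus\overline{\mathcal Z}$. By Lemma~\ref{singular}, the closure $\overline{\mathcal Z}$ is a semialgebraic set of codimension at least four. By Lemma~\ref{connected}, $\mathcal P$ is a connected open subset of a real vector space. Hence $\mathcal P'$ is connected and dense in $\mathcal P$. The set $\mathcal G\cap\mathcal P'$ is open and nonempty. It is also closed in $\mathcal P'$. Indeed, at a limit point $X\in\mathcal P'$ we have \eqref{limit}. The matrix $Q$ is positive definite by Lemma~\ref{singular}, and so $X\in\mathcal G$ by Lemma~\ref{definite}. Therefore $\mathcal P'\subset\mathcal G$.

By Lemma~\ref{connected}, every admissible triple with $k=4$ is now a limit of points of $\mathcal G$. So \eqref{limit} proves the theorem for $k=4$. If $k=2$, apply this case to the admissible triple $X\oplus\sigma$, and restrict the resulting form to $W_X\subset W_{X\oplus\sigma}$.
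\end{proof}

This completes the proofs of Theorems~\ref{matrix} and \ref{main}.

\section{Conclusions and Open Questions}\label{sec5}

Hilbert's two theorems on ternary forms now have counterparts for the smallest biquadratic polynomials. In size $2\times2$ no multiplier is needed, as for ternary quartics. In size $3\times3$ a quadratic multiplier is always enough and sometimes necessary, as for ternary sextics. Equivalently, for every positive linear map $\Phi$ on real symmetric $3\times3$ matrices, there are a nonzero PSD quadratic form $q$ and a matrix $B$ of quadratic forms with $q(\x)\Phi(\x\x^\top)=B(\x)^\top B(\x)$. By Theorem~\ref{matrix}, the same holds, with $B^*B$, when $\Phi$ takes complex Hermitian values.

Several questions remain. By Theorem~\ref{main} and Proposition~\ref{large}, there is a least $n\ge4$ for which some PSD $3\times n$ biquadratic polynomial has no quadratic multiplier $q(\x)$. Is it $n=4$? For that size, \eqref{c2} gives only $k\le12$, so Section~\ref{sec4} does not apply. Next, Theorem~\ref{main}(iii) shows that $qf$ is a sum of at most $18$ squares. What is the least number of squares that always suffices, when $q$ may be chosen freely? Finally, is the quadratic growth in $n$ of the degree in Theorem~\ref{binary} necessary for multipliers in two variables?

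\end{document}
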